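# Smooth stationary sets of a topology optimization functional solve the obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Hintermüller and Laurain recast the obstacle problem as the minimization of a functional $J$ over trial active sets and showed that every zero of $J$ yields the solution. Here the hypothesis $J=0$ is replaced by first order conditions. The trial sets have $C^2$ boundaries and lie in $\{f+\Delta\psi\ge0\}$, where $f$ is the load, $\psi$ is the obstacle, and $f+\Delta\psi$ is of class $C^1$. If the free constants of the state are chosen optimally, then one-sided sign conditions on the topological derivative and the shape gradient imply $J=0$. This holds in every dimension $d\ge2$, for all positive weights and for any topology. Under a uniform ball condition, the violation of the sign conditions bounds both $J$ and the $H^1$-error, with an explicit Hölder exponent. Examples show that neither sign condition suffices alone.

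**Keywords** Linear complementarity problem · Łojasiewicz inequality · Obstacle problem · Shape and topology optimization · Sufficient optimality conditions

## 1 Introduction

The obstacle problem is the basic example of a linear complementarity problem in function space. Given a load $f$ and an obstacle $\psi$ on a bounded domain $\Omega$, one seeks $y\in H_0^1(\Omega)$ and a multiplier $\lambda$ with

$$-\Delta y+\lambda=f,\qquad y\le\psi,\qquad \lambda\ge0,\qquad \langle\lambda,y-\psi\rangle=0. \tag{1.1}$$

There is a unique solution $y^*$; see [10]. If the active set $\mathcal A^*=\{y^*=\psi\}$ has a smooth boundary, then

$$y^*=\psi,\qquad \partial_ny^*=\partial_n\psi\qquad\text{on }\partial\mathcal A^*. \tag{1.2}$$

Hintermüller and Laurain [8] take the active set as the unknown. For a trial set they solve a linear problem with the second condition in (1.2), and they collect the remaining defects in a functional $J\ge0$. Their Theorem 1, stated in the plane, says that $J$ vanishes at $\mathcal A^*$ if this set is sufficiently regular, and that every sufficiently regular admissible zero of $J$ yields $y^*$. Their TOPSHAPE algorithm first decreases $J$ along its topological derivative. It then adjusts the interface by the shape gradient of a second functional $K$. Such methods remain of interest because the usual primal-dual active set strategy for (1.1) breaks down in function space [12].

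The theorem in [8] concerns global minimizers, whereas a descent method can only be expected to reach stationary sets. The dependence of $J$ on the set has no evident convexity. It is therefore conceivable that $J$ has stationary sets, or local minimizers, which have nothing to do with (1.1).

We show that this does not happen for smooth sets. Suppose that $f+\Delta\psi$ is of class $C^1$, that the trial set is admissible and has a $C^2$ boundary, and that the free constants of the state are chosen optimally. If $J$ cannot be decreased to first order by retracting the set or by adding a small ball, then $J=0$ (Theorem 1). No closeness to $\mathcal A^*$ and no strict complementarity are assumed. For sets satisfying a uniform ball condition we also prove a global inequality of Łojasiewicz type, which bounds $J$ and the error by a power of the stationarity residual (Theorem 2). We need more smoothness than [8, Theorem 1], since the sensitivities are evaluated pointwise on the interface.

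The proof compares the two sensitivities at one point. Where the gap between obstacle and state is smallest on an active component, they differ by a product of two normal derivatives, and Hopf's lemma determines the sign of both factors. This forces the gap on each active component to be nonpositive or constant. Positive constants are then excluded by maximum principles which couple the state with its adjoint.

Let us relate this to earlier work. Other shape or level set formulations of obstacle problems appear in [2, 11, 14], and state constrained control is treated in [9]. Topological derivatives were developed in [5, 15]. Their sign conditions serve as necessary conditions in [1] and, together with shape variations, in [16]. Sufficient conditions in shape optimization are usually local and of second order; see [4]. The error identities of [13] express the error through a duality gap and do not involve stationarity with respect to a set. We know of no earlier proof that first order conditions suffice for the functional of [8].

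Section 2 introduces $J$ and its sensitivities and proves the optimality theorem. Section 3 contains the quantitative version, and Section 4 gives examples. The sensitivity formulas are derived in the appendix.

## 2 Shape and topology optimization

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary $\Sigma$. We assume that $f\in L^2(\Omega)$, that $\psi\in H^2(\Omega)\cap C(\overline\Omega)$ is positive on $\Sigma$, and that

$$g:=f+\Delta\psi\in C^1(\overline\Omega).$$

The function $g$ may change sign. We write $t^\pm=\max(0,\pm t)$. The exact gap $w^*=\psi-y^*$ belongs to $C^1(\Omega)$ and satisfies $\Delta w^*=g\chi_{\Omega\setminus\mathcal A^*}$, with $g\ge0$ a.e. on $\mathcal A^*$ [10].

### 2.1 The objective functional

A *trial set* $\mathcal A\subset\Omega$ is the closure of a possibly empty open set with $C^2$ boundary $\Gamma$. It is *admissible* if $g\ge0$ on $\mathcal A$. We put $\mathcal I=\Omega\setminus\mathcal A$, and $n$ denotes the unit normal on $\Gamma$ pointing from $\mathcal I$ into $\mathcal A$.

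A component of $\mathcal I$ is *outer* if its boundary meets $\Sigma$, and an *island* otherwise. An island is *nested* if it borders at least two components of $\mathcal A$. Let $\mu$ be the function which equals the mean of $g$ on each island and vanishes on the outer components. The state equations are

$$\Delta w=g-\mu\ \text{ in }\mathcal I,\qquad w=\psi\ \text{ on }\Sigma,\qquad \partial_nw=0\ \text{ on }\Gamma, \tag{2.3}$$

$$\Delta v=0\ \text{ in }\operatorname{int}\mathcal A,\qquad v=w\ \text{ on }\Gamma. \tag{2.4}$$

They determine $w$ up to one constant on each island. A pair $(\mathcal A,w)$ satisfying (2.3) is called a *configuration*. Its approximation to $y^*$ is $\hat y=\psi-w$ on $\mathcal I$ and $\hat y=\psi-v$ on $\mathcal A$. For weights $\alpha_1,\alpha_2>0$ the objective is

$$J(\mathcal A,w)=\alpha_1\int_{\mathcal I}(w^-)^2+\alpha_2\int_{\mathcal A}(v^+)^2+\int_{\mathcal I}\mu^2. \tag{2.5}$$

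This is the functional of [8, (2.5)–(2.8)], with $w=-\tilde u$ and $v=-\tilde v$ in the notation used there.

### 2.2 Topological derivative and shape gradient

Define $q$ and $k$ by

$$-\Delta q=2\alpha_2v^+\ \text{ in }\operatorname{int}\mathcal A,\qquad q=0\ \text{ on }\Gamma,\qquad k:=\partial_nq. \tag{2.6}$$

Let $B$ be a component of $\mathcal A$. If $v\le0$ on $B$, then $k=0$ on $\partial B$. Otherwise $k>0$ on all of $\partial B$, by Hopf's lemma [6, Lemma 3.4]. For harmonic $h\in H^1(\operatorname{int}\mathcal A)$, Green's formula gives

$$2\alpha_2\int_{\mathcal A}v^+h=\int_\Gamma kh. \tag{2.7}$$

Hence the derivative of $J$ with respect to the constant on an island $G$ vanishes if and only if

$$\int_{\partial G}k=2\alpha_1\int_Gw^-. \tag{2.8}$$

A configuration is *balanced* if (2.8) holds on every island. This is the weighted form of the normalization [8, (A.144)].

As a function of the constants, $J$ is convex. Its first term is unbounded along each ray whose direction has a negative entry, and its second term is unbounded along every other ray. So every trial set admits balanced constants, and these are exactly the constants which minimize $J$.

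For a balanced configuration there is a unique adjoint state $p$ with

$$\Delta p=2\alpha_1w^-\ \text{ in }\mathcal I,\qquad p=0\ \text{ on }\Sigma,\qquad \partial_np=k\ \text{ on }\Gamma,\qquad \frac1{|G|}\int_Gp=-2\mu\ \text{ on each island }G. \tag{2.9}$$

On any component $G$ of $\mathcal I$, and for $\phi\in H^1(G)$ vanishing on $\Sigma$, it satisfies

$$\int_G\nabla p\cdot\nabla\phi=\int_{\partial G\cap\Gamma}k\phi-2\alpha_1\int_Gw^-\phi. \tag{2.10}$$

By elliptic regularity [6, 7], $w,p\in C^2(\mathcal I)\cap C(\overline{\mathcal I})$. Moreover $w,v,p,q$ are of class $W^{2,r}$ up to $\Gamma$ for all $r<\infty$, and hence of class $C^1$ there. With $\Phi(t)=\alpha_2(t^+)^2-\alpha_1(t^-)^2$, define the continuous functions

$$\mathcal T=\frac d{d-1}\nabla w\cdot\nabla p+(g-\mu)p-\mu^2+\Phi(w)\qquad\text{on }\mathcal I\cup\Gamma, \tag{2.11}$$

$$\mathcal S=\nabla w\cdot\nabla p+(g-\mu)p-\mu^2+\Phi(w)+k\,\partial_nv\qquad\text{on }\Gamma. \tag{2.12}$$

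**Proposition 1** *Let $(\mathcal A,w)$ be balanced, and normalize the perturbed states by keeping their island means fixed. If $\omega_\varepsilon$ is the closed ball of radius $\varepsilon$ about $x_0\in\mathcal I$, then*

$$J(\mathcal A\cup\omega_\varepsilon,w_\varepsilon)=J(\mathcal A,w)+|\omega_\varepsilon|\,\mathcal T(x_0)+o(\varepsilon^d). \tag{2.13}$$

*If $V\in C_c^\infty(\Omega;\mathbb R^d)$ and $\mathcal A_t=(\mathrm{id}+tV)(\mathcal A)$, then*

$$J(\mathcal A_t,w_t)=J(\mathcal A,w)-t\int_\Gamma\mathcal S\,V\cdot n+o(t). \tag{2.14}$$

The proof is in Appendix A. For $d=2$ and $\alpha_1=\alpha_2$, formula (2.11) agrees with Cases 1 and 3 of [8, Table 1]. Unequal weights have to enter the adjoint equations as above. The shape gradient computed in [8] is that of $K$, not of $J$.

### 2.3 Optimality conditions

Let $Z$ be the union of $\Gamma$, the set $\mathcal I\cap\{g>0\}$, and the nested islands. A configuration is *stationary* if it is balanced and

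$$\mathcal S\le0\ \text{ on }\Gamma,\qquad \mathcal T\ge0\ \text{ on }Z. \tag{2.15}$$

The first inequality says that no retraction of $\mathcal A$ decreases $J$ to first order. The second holds, in particular, whenever $\mathcal T\ge0$ in $\mathcal I$. The creation of new islands is not tested.

**Theorem 1** *Let $(\mathcal A,w)$ be a configuration whose trial set is admissible.*

(Necessary conditions) *If $J(\mathcal A,w)=0$, then the configuration is stationary, with $\mathcal S=0$ and $\mathcal T=\alpha_2w^2$. This applies to $(\mathcal A^*,w^*)$ whenever $\mathcal A^*$ is a trial set.*

(Sufficient conditions) *If the configuration is stationary, then $J(\mathcal A,w)=0$ and $\hat y=y^*$.*

We prepare the proof with three lemmas. In the last two, the configuration is balanced.

**Lemma 1** *Let $z$ have a local maximum relative to $\mathcal I\cup\Gamma$ at $x_0$. Near $x_0$, let $z$ be $C^2$ in $\mathcal I$, and let $z$, $\nabla z$ and $\Delta z$ be continuous up to $\Gamma$. If $x_0\in\Gamma$, assume also that $\partial_nz(x_0)\le0$. Then $\nabla z(x_0)=0$ and $\Delta z(x_0)\le0$.*

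*Proof* Only the case $x_0\in\Gamma$ needs an argument. By maximality, the tangential gradient vanishes and $\partial_nz(x_0)\ge0$. Thus $\nabla z(x_0)=0$. If $\Delta z(x_0)>0$, then $z$ is strictly subharmonic nearby, and Hopf's lemma gives the contradiction $\partial_nz(x_0)>0$. □

**Lemma 2** *Let $B$ be a component of $\mathcal A$, and let $x_0\in\partial B$ minimize $v$ over $B$. Then*

$$\mathcal S(x_0)-\mathcal T(x_0)=k(x_0)\,\partial_nv(x_0). \tag{2.16}$$

*This number is positive if $v$ is nonconstant on $B$ and $\max_Bv>0$.*

*Proof* Since $w=v$ on $\partial B$, the tangential gradient of $w$ vanishes at $x_0$. So does $\partial_nw$, by (2.3). Now (2.16) follows from (2.11) and (2.12). Under the additional assumptions both factors are positive by Hopf's lemma, because $n$ points into $B$. □

The third lemma applies the maximum principle to an auxiliary function, a classical device [18]. It depends on the coefficient $d/(d-1)$ in (2.11) being larger than one.

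**Lemma 3** *Let $\sigma\ge0$, and let $G$ be a component of $\mathcal I$ on which $\mathcal T\ge-\sigma$. Then $\alpha_1(w^-)^2\le\sigma$ on $G\cap\{p<0\}$, and*

$$\int_G|\nabla p^-|^2+\int_{\partial G\cap\Gamma}kp^-\le2\sqrt{\alpha_1\sigma}\int_Gp^-. \tag{2.17}$$

*Proof* Suppose that $w(x)<0$ and $p(x)<0$ at some $x\in G$. For $a>d$, the function $(w^-)^ap^-$ attains a positive maximum over $\overline G$ at a point $x_a\notin\Sigma$. Near $x_a$ put

$$z=a\log(-w)+\log(-p).$$

On $\Gamma$ we have $\partial_nz=k/p\le0$, so Lemma 1 applies. All quantities below are evaluated at $x_a$.

Set $X=(p/w)|\nabla w|^2\ge0$. The equation $\nabla z=0$ gives $\nabla p=-a(p/w)\nabla w$, and hence $\nabla w\cdot\nabla p=-aX$. The inequality $\Delta z\le0$ becomes

$$a\frac{\Delta w}w+\frac{\Delta p}p-a(1+a)\frac{|\nabla w|^2}{w^2}\le0.$$

We multiply by $wp/a>0$ and use $\Delta p=-2\alpha_1w$ to obtain

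$$(g-\mu)p\le(1+a)X+\frac{2\alpha_1}aw^2.$$

Inserting both relations in (2.11) yields

$$-\sigma\le\mathcal T(x_a)\le\Big(1-\frac a{d-1}\Big)X-\Big(1-\frac2a\Big)\alpha_1w^2\le-\Big(1-\frac2a\Big)\alpha_1w^2.$$

By the choice of $x_a$, it follows that

$$w^-(x)\le\Big(\frac{\sigma}{\alpha_1(1-2/a)}\Big)^{1/2}\Big(\frac{\max_{\overline G}p^-}{p^-(x)}\Big)^{1/a}.$$

Letting $a\to\infty$ proves the first claim. By (2.10) with $\phi=p^-$, the left side of (2.17) equals $2\alpha_1\int_Gw^-p^-$. This gives the second claim. □

*Proof of Theorem 1* (Necessary conditions) If $J=0$, then $w\ge0$, $v\le0$ and $\mu=0$. Consequently $w=0$ on $\Gamma$, $k=0$, the configuration is balanced, and $p=0$. The formulas for $\mathcal S$ and $\mathcal T$ follow.

If $\mathcal A^*$ is a trial set, it is admissible by the continuity of $g$. Both $w^*$ and $\nabla w^*$ vanish on it. The divergence theorem then gives $\mu=0$, and $J(\mathcal A^*,w^*)=0$.

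(Sufficient conditions) Call a component of $\mathcal A$ *raised* if $v$ is a positive constant on it. By (2.15), $\mathcal S-\mathcal T\le0$ on $\Gamma$. Lemma 2 therefore shows that $v\le0$, and hence $k=0$, on every component which is not raised. On the boundary of a raised component we have $k>0$, $\nabla w=\nabla v=0$ and $\Phi(w)>0$. There the inequality $\mathcal S\le0$ implies

$$(g-\mu)p<\mu^2. \tag{2.18}$$

*Step 1: On an outer component $G$ we have $w\ge0$, and $G$ borders no raised component.* Here $\mu=0$. Since $g\ge0$ on $\Gamma$, (2.18) gives $p<0$ wherever $k>0$ on $\partial G$. Testing (2.10) with $p^+$ yields $p\le0$ in $G$.

Suppose that $\min_{\overline G}w<0$. Then the set of minimum points meets $\Gamma$ or the closure of $G\cap\{g>0\}$. Indeed, otherwise $w$ would be superharmonic near each minimum point. It would then be constant in $G$, contrary to $w>0$ on $\Sigma$.

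At such a minimum point we have $\nabla w=0$ and $g\ge0$. Also $\mathcal T\ge0$ there, by (2.15) and continuity. But (2.11) gives $\mathcal T=gp-\alpha_1w^2<0$. This contradiction shows that $w\ge0$ in $G$.

Testing (2.10) with $p$ now gives $\int_G|\nabla p|^2=\int_{\partial G\cap\Gamma}kp\le0$, so $p=0$. In view of (2.18), $G$ has no raised neighbor.

*Step 2: A nested island $G$ borders no raised component.* Suppose that it does. By (2.17) with $\sigma=0$, the function $p^-$ is constant in $G$ and vanishes where $k>0$. Thus $p\ge0$, and the normalization in (2.9) gives $\mu\le0$.

On the raised part of $\partial G$ we must have $p<-2\mu$. Otherwise $g\ge0$ would give $(g-\mu)p\ge2\mu^2$, contrary to (2.18). So $\phi=(p+2\mu)^+$ vanishes wherever $k>0$, and (2.10) shows that $\phi=0$. Hence $p\le-2\mu$ in $G$, with strict inequality near the raised boundary. This is impossible, since the mean of $p$ is $-2\mu$.

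*Step 3: There is no raised component.* Let $B$ be raised. By Steps 1 and 2, each inactive neighbor of $B$ is an island whose whole boundary lies in $B$. The union of $B$ and these islands is then nonempty, compact and open in $\mathbb R^d$, which is absurd. Thus $v\le0$ on $\mathcal A$ and $k=0$ on $\Gamma$.

*Step 4: On every island $G$ we have $w\ge0$ and $\mu=0$.* Since $k=0$, (2.8) gives $w\ge0$ in $G$, and (2.9) gives $p\equiv-2\mu$. As $w=v\le0$ on $\partial G$, we have $w=0$ there. Hence

$$\mathcal S=\mathcal T=\mu(\mu-2g)\qquad\text{on }\partial G,$$

and this expression vanishes by (2.15). If $\mu\ne0$, then $\mu=2g>0$ on $\partial G$, so that $\Delta w=-\mu/2<0$ there. But every point of $\partial G$ minimizes $w$ over $\overline G$. This contradicts Lemma 1, applied to $-w$.

All three terms of $J$ therefore vanish. We finish as in [8]. Since $w$ and $\nabla w$ vanish on $\Gamma$, we have $v=0$ and $\Delta(\psi-\hat y)=g\chi_{\mathcal I}$. Thus $\hat y$ and $\lambda=g\chi_{\mathcal A}\ge0$ solve (1.1). □

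**Corollary 1** *Let $\mathcal A$ be admissible, with $g>0$ on $\Gamma$ and $g\ge0$ on every nested island. If $J(\mathcal A,w)>0$, then one of the following operations decreases $J$ to first order and preserves admissibility: shifting the constant on an island, retracting $\mathcal A$, or adding a small ball to $\mathcal A$. In particular, if $g>0$ in $\Omega$, every configuration which is locally minimal under these operations is a global minimizer.*

*Proof* By Theorem 1 the configuration is not stationary. If (2.8) fails, shift the corresponding constant. If $\mathcal S(x_0)>0$, apply (2.14) with $V=\chi\,n(x_0)$, where $\chi\ge0$ is a cutoff function supported close to $x_0$. Then $\mathcal A_t\subset\mathcal A$ for small $t>0$. In the remaining case $\mathcal T<0$ somewhere in $Z$. By continuity and the assumptions on $g$, this also happens at a point of $\mathcal I$ near which $g\ge0$. Apply (2.13) there. □

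## 3 A stopping criterion

In a computation the sign conditions hold only approximately. For a balanced configuration we measure their violation by

$$\sigma=\max\Big\{\sup_{\mathcal I}\mathcal T^-,\ \sup_\Gamma\mathcal S^+\Big\}.$$

For $r_0>0$, let $\mathcal O(r_0)$ consist of the admissible trial sets with $\operatorname{dist}(\mathcal A,\Sigma)\ge r_0$ such that each point of $\Gamma$ is touched by an open ball of radius $r_0$ in $\mathcal A$ and by another one in $\mathcal I$.

**Theorem 2** *Let $\gamma=1/((d+1)(2d+1))$. There is a constant $C$, depending only on $\Omega,f,\psi,\alpha_1,\alpha_2$ and $r_0$, such that every balanced configuration with $\mathcal A\in\mathcal O(r_0)$ satisfies*

$$J(\mathcal A,w)+\|\hat y-y^*\|_{H^1(\Omega)}^4\le C\sigma^\gamma. \tag{3.19}$$

No regularity of $\mathcal A^*$ is assumed here.

*Proof* The letters $c,C$ denote positive constants with the stated dependence.

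*Step 1: Uniform bounds.* The ball condition bounds the number of components by some $N_0$, and it bounds the curvature of $\Gamma$. The Poincaré [3], trace and elliptic estimates on the components are therefore uniform. In particular, let $G$ be a component of $\mathcal I$, and let $H$ be a nonempty union of components of $\partial G\cap\Gamma$. Then

$$\|\phi\|_{L^1(G)}+\|\phi\|_{L^1(\partial G)}\le C\big(\|\nabla\phi\|_{L^2(G)}+\|\phi\|_{L^1(H)}\big). \tag{3.20}$$

On an island $G$, the oscillation of $w$ is at most $C$. Furthermore $\min_{\overline G}w\le0$, since otherwise $k>0$ on $\partial G$ and $w^-=0$, contrary to (2.8). Balanced constants minimize $J$, so $J\le C$. This bounds the constants from below.

It follows that $|w|+|p|\le C$, that $|\nabla w|\le C$ on the islands, and that $\|v\|_{C^{1,1/2}(\mathcal A)}\le C$. The left side of (3.19) is thus bounded, and we may assume $\sigma\le1$.

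*Step 2: A quantitative form of Lemma 2.* Let $B$ be a component of $\mathcal A$, and put

$$M_B=\max_Bv^+,\qquad o_B=\max_Bv-\min_Bv,\qquad \delta=\operatorname{dist}(\cdot,\partial B).$$

The Green function of $B$ satisfies the classical bound $\mathcal G(x,y)\ge c\,\delta(x)\delta(y)$; cf. [19]. To see that $c$ is uniform, compare first with the Green function of an interior ball of radius $r_0$ containing $y$. This gives $\mathcal G(\cdot,y)\ge c\,\delta(y)$ on the concentric ball of half the radius. The mean value inequality, applied along a chain of balls of bounded length, extends the bound to the connected set $\{\delta\ge r_0/2\}$. Hopf's barrier then gives the factor $\delta(x)$.

In particular the Poisson kernel is at least $c\,\delta(x)$. Therefore

$$q\ge c\,\delta\int_Bv^+\delta,\qquad v-\min_Bv\ge c\,\delta\int_{\partial B}\big(v-\min_Bv\big).$$

Since $|\nabla v|\le C$, the two integrals are at least $cM_B^{d+2}$ and $c\,o_B^d$, respectively. Together with the gradient estimate for (2.6), this gives

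$$cM_B^{d+2}\le k\le CM_B\qquad\text{on }\partial B. \tag{3.21}$$

It also gives $\partial_nv\ge c\,o_B^d$ at a minimum point of $v$. From (2.16), and by interpolation between $C^0$ and $C^{1,1/2}$, we obtain

$$M_B^{d+2}o_B^d\le C\sigma,\qquad \|\nabla v\|_{L^\infty(B)}\le Co_B^{1/3}. \tag{3.22}$$

*Step 3: The gap on the active set.* We show that

$$M:=\|v^+\|_{L^\infty(\mathcal A)}\le C\theta,\qquad\text{where }\theta:=\sigma^{1/(4d+2)}. \tag{3.23}$$

Let $M>0$, and let $\kappa,\tau\in(0,1)$ be small numbers to be fixed below. Until then, the constants do not depend on them. One of the intervals $(\kappa^{j+1}M,\kappa^jM)$, $0\le j\le N_0$, contains none of the numbers $M_B$. So there is $\ell\in[\kappa^{N_0}M,M]$ such that each component is either *high*, $M_B\ge\ell$, or *low*, $M_B\le\kappa\ell$. It suffices to derive a contradiction from

$$\sigma\le\tau\ell^{4d+2}. \tag{3.24}$$

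For a high component, (3.22) and (3.24) give $o_B\le C\tau^{1/d}M_B^3$ and $|\nabla v|\le C\tau^{1/(3d)}M_B$. If $\tau$ is small, then on $\partial B$

$$w\ge M_B/2,\qquad |k\,\partial_nv|\le\alpha_2M_B^2/8.$$

Let $G$ be an inactive neighbor of a high component. Let $H$ be the part of $\partial G$ which lies on high components, and let $x_1$ maximize $p$ over $H$. Write $p_1=p(x_1)$. At $x_1$, the vector $\nabla p$ is normal and $\nabla w$ is tangential. Hence $\mathcal S(x_1)\le\sigma$ gives

$$R:=(g(x_1)-\mu)p_1-\mu^2\le\sigma-\alpha_2\ell^2/8. \tag{3.25}$$

We now bound $R$ from below. By (2.17), (3.20) and (3.21),

$$\|\nabla p^-\|_{L^2(G)}^2+c\ell^{d+2}\int_Hp^-\le C\sqrt\sigma\Big(\|\nabla p^-\|_{L^2(G)}+\int_Hp^-\Big).$$

By (3.24), $\sqrt\sigma\le C\sqrt\tau\,\ell^{d+2}$, so the last integral can be absorbed for small $\tau$. It follows that $\|\nabla p^-\|_{L^2(G)}$, $\int_Hp^-$ and $\int_Gp^-$ are all at most $C\sqrt\sigma$. With (2.9), this implies

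$$p_1\ge-C\sqrt\sigma,\qquad \mu\le C\sqrt\sigma.$$

If $\mu\ge0$, then $R\ge-C\sqrt\sigma$, because $g(x_1)\ge0$ and $|p_1|\le C$.

If $\mu<0$, then $G$ is an island. We test (2.10) with $\phi=(p-p_1)^+$. This function vanishes on $H$, and $k\le C\kappa\ell$ on $\partial G\setminus H$. So (3.20) gives $\|\nabla\phi\|_{L^2(G)}\le C\kappa\ell$, and then $\int_G\phi\le C\kappa\ell$. The mean of $p$ is $2|\mu|$, whence $p_1\ge2|\mu|-C\kappa\ell$. Thus

$$R\ge-C\sqrt\sigma+\mu^2-C\kappa\ell|\mu|\ge-C\sqrt\sigma-C\kappa^2\ell^2.$$

In both cases (3.24) and (3.25) lead to $\alpha_2\ell^2/8\le C(\sqrt\tau+\kappa^2)\ell^2$. This is false for small $\kappa$ and $\tau$, which proves (3.23). In particular, $k\le C\theta$ on $\Gamma$.

*Step 4: The inactive set.* Note that $\sigma\le\theta\le\theta^{2/(d+1)}=\sigma^\gamma$. We claim that on every component $G$ of $\mathcal I$,

$$\|w^-\|_{L^\infty(G)}^2+\mu^2\le C\sigma^\gamma. \tag{3.26}$$

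Let $G$ be outer. Then $p$ lies below the harmonic function with the same mixed boundary data, so $p\le C\theta$. At a negative minimum of $w$, Lemma 1 gives $\nabla w=0$ and $g\ge0$. There $\mathcal T\ge-\sigma$ yields $\alpha_1w^2\le\sigma+gp\le C\theta$.

Let $G$ be an island. By (2.8), $\int_Gw^-\le C\theta$. The bounds on $w$ and $\nabla w$ then give

$$\|w^-\|_{L^\infty(G)}\le C\theta^{1/(d+1)},\qquad \|w^-\|_{L^{(d+1)/2}(G)}\le C\theta^{2/(d+1)}.$$

Since $(d+1)/2>d/2$, the $L^\infty$-estimate for the Neumann problem (2.9) yields $|p+2\mu|\le C\sigma^\gamma$ in $G$.

If $\mu\ge0$, evaluate $\mathcal T$ at a minimum point of $w$. There $w\le0$, $\nabla w=0$ and $g-\mu\ge0$. Hence $\mu^2\le\sigma+(g-\mu)p\le C\sigma^\gamma$.

If $\mu<0$, evaluate $\mathcal S$ at a maximum point of $p$ on $\partial G$. There $\nabla w\cdot\nabla p=0$, and $p\ge2|\mu|$ because $p$ is subharmonic. Hence

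$$\sigma\ge\mu^2-\alpha_1\|w^-\|_{L^\infty(G)}^2-C\theta.$$

This proves (3.26). Together with (3.23), it gives $J\le C\sigma^\gamma$.

*Step 5: The error.* We use a standard energy comparison; cf. [13]. Put $\rho=\sigma^{\gamma/2}$, $W=\psi-\hat y$ and $e=W-w^*\in H_0^1(\Omega)$. By (3.23), (3.26) and the maximum principle,

$$W\ge-C\rho,\qquad |v|\le C\rho,\qquad |\mu|\le C\rho.$$

Testing the equations for $w$ and $w^*$ with $e$ gives

$$\int_\Omega|\nabla e|^2=\int_{\mathcal A}\nabla v\cdot\nabla e+\int_{\mathcal A}ge-\int_{\mathcal A^*}ge+\int_{\mathcal I}\mu e.$$

On $\mathcal A$ we have $g\ge0$ and $e\le v$. On $\mathcal A^*$ we have $g\ge0$ a.e. and $e=W$. So each of the last three terms is at most $C\rho$. Finally,

$$\int_{\mathcal A}|\nabla v|^2=-\int_\Gamma v\,\partial_nv\le C\rho.$$

Thus $\|\nabla e\|_{L^2(\Omega)}^2\le C\rho$, which completes the proof. □

## 4 Examples

In all examples $\Omega$ is the unit disc and $s=|x|$.

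**Example 1** The topological derivative alone does not suffice. Let $\alpha_1=\alpha_2=1$, $f=4$, $\psi=\frac74-\frac12\log2$ and $\mathcal A=\{s\le\frac12\}$. Then

$$w=s^2+\tfrac34-\tfrac12\log(2s)\ge1,\qquad v=1,\qquad p=-\tfrac14\log s,$$

$$\mathcal T=\frac1{4s^2}-1-\log s+w^2>0\quad\text{in }\mathcal I.$$

The expression in [8, Table 1, Case 2] for an inactive hole in $\mathcal A$ equals $g^2-v^2=15$. It is positive as well, yet $J=\pi/4$. The shape gradient $\mathcal S=1+\log2$ detects the missing descent direction.

**Example 2** The shape gradient alone does not suffice. Choose a smooth radial function $w$ on $\{\frac12\le s\le1\}$ which is negative somewhere and positive at $s=1$. At $s=\frac12$, require $w=1$, $w'=0$ and $\Delta w>0$. Let $\psi\equiv w(1)$, and let $f=\Delta w$, extended smoothly and positively to $\mathcal A=\{s\le\frac12\}$.

On $\Gamma$, the function $\mathcal S=gp+\alpha_2$ is constant. By (2.9), it is affine in $\alpha_1$, with negative slope and a positive value at $\alpha_1=0$. So $\mathcal S\equiv0$ for one $\alpha_1>0$, while $J>0$.

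**Example 3** The second functional $K$ of [8, (2.42)–(2.48)] does have spurious stationary sets. It uses the Dirichlet state, and it contains the mean square of the normal derivative of the gap on each component of $\Gamma$.

Let $f=0$, $\psi=1$ and $\mathcal A=\{s\le r\}$. The gap is $\log(s/r)/\log(1/r)$, and $K=\alpha_2(r\log r)^{-2}$. This has a positive minimum at $r=1/e$. By symmetry the shape gradient is constant on $\Gamma$, so it vanishes for this radius.

An inactive hole in $\mathcal A$ leaves $K$ unchanged. On a new active ball of radius $\varepsilon$, a logarithmic barrier bounds the modulus of the normal derivative from below by $c/(\varepsilon|\log\varepsilon|)$. Hence $K\to\infty$ as $\varepsilon\to0$. No perturbation of these kinds gives first order descent, although the exact active set is empty.

## 5 Conclusion

For admissible $C^2$ sets and $g\in C^1(\overline\Omega)$, stationarity for the functional $J$ of [8] is equivalent to global optimality. Under a uniform ball condition, approximate stationarity bounds the error. The examples suggest pairing the topological derivative of $J$ with the shape gradient (2.12) of the same functional. The latter needs no additional linear solve.

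We do not claim that the exponent in (3.19) is optimal. Nor do we prove convergence of a particular algorithm, whose iterates might leave every class $\mathcal O(r_0)$. It remains open whether, on nested islands, the condition $\mathcal T\ge0$ can be restricted to $\{g\ge0\}$.

## Appendix A: Sensitivity analysis

We prove Proposition 1 by the adjoint method, following the general approach of [5, 8, 15, 17].

### A.1 Insertion of an active ball

Write $\omega=\omega_\varepsilon$, $\mathcal I_\varepsilon=\mathcal I\setminus\omega$, $r=|x-x_0|$ and $e_r=(x-x_0)/r$. Put $z=w_\varepsilon-w$ and $m=\mu_\varepsilon-\mu$. The function $m$ is constant on each component and vanishes on the outer ones. Both $m$ and the island means of $z$ are $O(\varepsilon^d)$.

We extend $z$ harmonically into $\omega$. By scaling, this extension is bounded uniformly in $\varepsilon$, both for the $H^1$-norm and for the Dirichlet integral. For $\phi\in H^1(\mathcal I)$ vanishing on $\Sigma$, the state equations and Green's formula give

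$$\int_{\mathcal I_\varepsilon}\nabla z\cdot\nabla\phi-\int_{\mathcal I_\varepsilon}m\phi=\int_{\partial\omega}\phi\,\partial_rw=\int_\omega\big(\nabla w\cdot\nabla\phi+(g-\mu)\phi\big). \tag{A.27}$$

Taking $\phi=z$ yields $\|z\|_{H^1(\mathcal I)}\le C\varepsilon^{d/2}$. If $\phi$ is fixed and smooth near $x_0$, then (A.27) gives $\int_{\mathcal I}\nabla z\cdot\nabla\phi=O(\varepsilon^d)$. Hence $\varepsilon^{-d/2}z\rightharpoonup0$ in $H^1(\mathcal I)$, and the same holds for $\varepsilon^{-d/2}(v_\varepsilon-v)$ on $\mathcal A$. By Rellich's theorem,

$$\|z\|_{L^2(\mathcal I)}^2+\|v_\varepsilon-v\|_{L^2(\mathcal A)}^2+\|v_\varepsilon-w(x_0)\|_{L^2(\omega)}^2=o(\varepsilon^d).$$

For the last term we used that, in $\omega$, the function $v_\varepsilon-z$ is the harmonic extension of $w|_{\partial\omega}$.

The integrands of $J$ have Lipschitz derivatives. With (2.7), the increment of $J$ is therefore

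$$\int_\Gamma kz-2\alpha_1\int_{\mathcal I_\varepsilon}w^-z+2\int_{\mathcal I_\varepsilon}\mu m+|\omega|\big(\Phi(w)-\mu^2\big)(x_0)+o(\varepsilon^d).$$

By (2.9), the first two terms add up to $\int_{\mathcal I_\varepsilon}\nabla p\cdot\nabla z+\int_{\partial\omega}z\,\partial_rp$. We apply (A.27) with $\phi=p$. The normalization of $p$ gives $\int_{\mathcal I_\varepsilon}m(p+2\mu)=O(\varepsilon^{2d})$. So the increment equals

$$|\omega|\big(\nabla w\cdot\nabla p+(g-\mu)p-\mu^2+\Phi(w)\big)(x_0)+\int_{\partial\omega}z\,\partial_rp+o(\varepsilon^d). \tag{A.28}$$

Let $b=\nabla p(x_0)$. Then

$$\int_{\partial\omega}z\,\partial_rp=\int_\omega(\nabla p\cdot\nabla z+z\Delta p)=\int_{\partial\omega}z\,b\cdot e_r+o(\varepsilon^d).$$

To evaluate the last integral, take a fixed $\eta\in C_c^\infty(\mathcal I)$ equal to one near $x_0$. In the first equality of (A.27), use

$$\phi=\frac{\varepsilon^d}{d-1}\,\eta\,\frac{b\cdot(x-x_0)}{r^d}\qquad\text{on }\mathcal I_\varepsilon.$$

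Here $\Delta\phi=O(\varepsilon^d)$, $\|\phi\|_{L^1(\mathcal I_\varepsilon)}=O(\varepsilon^d)$, and $\partial_r\phi=-b\cdot e_r$ on $\partial\omega$. Integration by parts gives

$$\int_{\partial\omega}z\,b\cdot e_r=\frac\varepsilon{d-1}\int_{\partial\omega}(b\cdot e_r)\,\partial_rw+o(\varepsilon^d)=\frac{|\omega|}{d-1}\,b\cdot\nabla w(x_0)+o(\varepsilon^d).$$

Inserting this in (A.28) proves (2.13).

### A.2 Variation of the interface

After pulling back by $\mathrm{id}+tV$, the normalized problems (2.3) and (2.4) are uniquely solvable linear problems whose coefficients are $C^1$ in $t$. The material derivatives $\dot w,\dot v$ therefore exist in $H^1$. By the $W^{2,r}$-regularity up to $\Gamma$, the shape derivatives $w'=\dot w-V\cdot\nabla w$ and $v'=\dot v-V\cdot\nabla v$ also belong to $H^1$.

Put $V_n=V\cdot n$. The function $v'$ is harmonic. Differentiating the interface condition in (2.4) gives $v'=w'-V_n\partial_nv$ on $\Gamma$. Next we differentiate the weak form of (2.3), using an extension of $p$ across $\Gamma$ as the test function:

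$$\int_{\mathcal I}\nabla w'\cdot\nabla p=\int_{\mathcal I}\mu'p-\int_\Gamma\big(\nabla w\cdot\nabla p+(g-\mu)p\big)V_n. \tag{A.29}$$

Hadamard's formula [17] gives

$$\frac{dJ}{dt}\Big|_{t=0}=-2\alpha_1\int_{\mathcal I}w^-w'+2\alpha_2\int_{\mathcal A}v^+v'+2\int_{\mathcal I}\mu\mu'+\int_\Gamma\big(\mu^2-\Phi(w)\big)V_n.$$

By (2.7) and (2.10), the first two terms equal $\int_{\mathcal I}\nabla p\cdot\nabla w'-\int_\Gamma k\,\partial_nv\,V_n$. Insert (A.29). The function $\mu'$ is constant on each island and zero elsewhere, so $\int_{\mathcal I}\mu'(p+2\mu)=0$. What remains is $-\int_\Gamma\mathcal SV_n$, which proves (2.14). □
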